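\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{M-best values of fuzzy constraint satisfaction problems with a majority
polymorphism by minima and maxima alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
In a fuzzy constraint satisfaction problem the value of a labeling is the
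maximum of several table entries. If the problem has a majority polymorphism,
the best value is obtained by a fixed sequence of minima and maxima. Known
methods for the $d$ best values compare labelings and branch on the outcome.
We ask whether this branching is necessary, and show that it is not. For $n$
objects, $k$ labels and given scopes with tables of total size $N$, one fixed
sequence of $O(n^2N)+\tO(dn^5k^4)$ minima and maxima yields the $d$ best values,
counted with multiplicity, of every problem that has a possibly non-uniform
majority polymorphism. On other problems it yields lower bounds. The sequence is
constructed at random; a longer one, still polynomial, is explicit. The exponent
of $d$ is optimal: for two labels and binary constraints, $d^{1-o(1)}$
operations are needed when $n^2<d\leqslant n^{o(\log n)}$. The upper bound comes
from a general simulation. Monotone circuits of size almost linear in $d$ can
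count the solutions found by a backtracking search with monotone tests and at
most $d$ nodes per level. In particular, monotone circuits of size $d\,n^{O(1)}$
decide whether a 2-CNF has fewer than $d$ models.
\end{abstract}
\begin{IEEEkeywords}constraint satisfaction, M-best solutions, majority
polymorphisms, monotone circuits, dynamic programming.\end{IEEEkeywords}
}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction.}
Fuzzy constraint satisfaction replaces the operations ``and'' and ``or'' by the
maximum and the minimum in an ordered set. Schlesinger, Flach and Vodolazskiy
\cite{SFV} showed that $d$ best solutions of such a problem can be found in
polynomial time if it has a majority polymorphism. For ordinary constraints this
settles a task that they place between consistency and counting, namely to
decide whether there are at least $d$ solutions.

They measure complexity by the number of minima and maxima, but their method
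uses these operations in two different ways. The elimination of variables is a
fixed sequence of minima and maxima, the same for all numerical data, and it
already gives the best value. The search for further solutions maintains a list
of partial labelings, compares their values, and decides from the outcome which
ones to keep. Yet the $d$-th best value is, like the first, an expression in
minima and maxima of the data. We ask whether it also has a short fixed
sequence.

There is reason to doubt it. Such sequences are monotone circuits, and these can
be exponentially larger than general circuits \cite{Tardos}. A monotone circuit
cannot notice that a place in a list is free, or that two entries have been
written to the same place. It is therefore unclear how it could keep a list at
all, or avoid counting one labeling twice.

We show that under a majority polymorphism the $d$ best values have a fixed
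sequence whose length is linear in $d$ and polynomial in the size of the
problem. We also show that the exponent of $d$ cannot be lowered. The main tool
is the star-to-simplex transformation of \cite{SFV}, put to a second use.
Applied to the constraints, it eliminates a variable. Applied to a hashed list
of partial labelings, it removes unwanted entries and the effects of collisions.
Section~\ref{Definitions} states the results, and Section~\ref{Relations}
compares them with earlier work.

\section{\label{Definitions}Problem definition and main result.}
Let $T=\{1,\dots,n\}$ be a set of objects and $K$ a set of $k$ labels, where
$n,k\geqslant2$. Let $W$ be a totally ordered set with extreme elements
$\min W<\max W$. A structure $\mathbb S$ is a family of nonempty subsets of $T$.
A \emph{problem} on $\mathbb S$ consists of tables $\varphi_S:K^S\to W$,
$S\in\mathbb S$, of total size $N=\sum_{S\in\mathbb S}k^{\abs S}$. The value of
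a labeling $x\in K^T$ is
\[
\varphi(x)=\max_{S\in\mathbb S}\varphi_S(x_S).
\]
Let $\lambda_1\leqslant\lambda_2\leqslant\dots\leqslant\lambda_{k^n}$ be the
values of all labelings, with multiplicity. We always assume
$1\leqslant d\leqslant k^n$ and call $\lambda_1,\dots,\lambda_d$ the \emph{$d$
best values}.

\begin{definition}
A majority operator is a collection $P=(p_i\mid i\in T)$ of maps $p_i:K^3\to K$
with $p_i(a,a,b)=p_i(a,b,a)=p_i(b,a,a)=a$. It acts on triples of labelings
through $p_i$ at the object $i$. It is a polymorphism of a problem if
\[
\varphi_S\bigl(P(x,y,z)\bigr)\leqslant
\max\{\varphi_S(x),\varphi_S(y),\varphi_S(z)\}
\]
for all $S\in\mathbb S$ and $x,y,z\in K^S$.
\end{definition}
This is the non-uniform notion of \cite{SFV}: the maps $p_i$ may differ.

\begin{definition}
A $(\min,\max)$-program is a sequence of instructions, each of which forms the
minimum or the maximum of two operands. An operand is an input, one of the
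constants $\min W$ and $\max W$, or the result of an earlier instruction. Some
operands are marked as outputs. The length is the number of instructions.
\end{definition}
The inputs are the table entries. A program may depend on $T$, $K$, $\mathbb S$
and $d$, but not on the entries or on a polymorphism. Its outputs lie in $W$, so
it returns values and not labelings.

We write $[\,\cdot\,]$ for the truth value of a statement and $\log$ for the
binary logarithm. The symbol $\tO$ hides factors polylogarithmic in the
parameters. Since $\log d\leqslant n\log k$, factors $\log d$ can always be
absorbed into a polynomial in $n$ and $k$.

The main result (Theorem~\ref{Main}) is a program of length
\begin{equation}\label{Length}
O(n^2N)+\tO(dn^5k^4)
\end{equation}
that computes $\lambda_1,\dots,\lambda_d$ for every problem on $\mathbb S$ with
a majority polymorphism, and lower bounds on these values for all other problems
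on $\mathbb S$. Two of its features cannot be improved. No programs of length
$d^{1-\varepsilon}n^{O(1)}$ with $\varepsilon>0$ exist, even for two labels and
binary tables (Theorem~\ref{Lower}). No programs of polynomial length exist that
are exact under a majority polymorphism and give upper bounds otherwise
(Theorem~\ref{Side}).

\begin{example}\label{Cliques}{\bfseries Clusters of small diameter.}
Let $w_{ij}\in W$ be dissimilarities between the objects. Take $K=\{0,1\}$ and
let $\mathbb S$ consist of all pairs. Put $\varphi_{\{i,j\}}(1,1)=w_{ij}$ and let
all other entries be $\min W$. A labeling is a subset of $T$, and its value is
the diameter of this subset. Every problem with two labels and binary tables has
a majority polymorphism, because the majority of three pairs of bits is one of
the three pairs.

Here $\lambda_d\leqslant\theta$ means that the graph with the edges
$\{i,j\}$, $w_{ij}\leqslant\theta$, has at least $d$ cliques, the empty one
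included. Inspecting all subsets of at most $\lceil\log d\rceil$ vertices gives
a monotone circuit of size $n^{O(\log d)}$ for this property. The main result
gives size $\tO(dn^5)$.\qed
\end{example}

\section{\label{Relations}Relations to known results.}
Majority constraints decompose into binary ones and are solved by local
consistency \cite{BP,JCC}. The elimination that we use is that of \cite{SFV};
see \cite{KLS} for a related algorithm. Local consistency gives monotone
circuits of polynomial size for every constraint language of bounded width
\cite{FV}, and the monotone complexity of Boolean languages is classified in
\cite{CO}. These circuit results concern $d=1$.

There are two standard ways to pass from the best solution to the $d$ best
\cite{Eppstein}. Lawler's method \cite{Lawler} splits the solution set according
to the solutions already found, so it branches on the data, as does \cite{SFV}.
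The other method replaces each value in a dynamic program by a sorted list. It
need not branch, but it counts derivations, and so it requires each solution to
have exactly one derivation. The star-to-simplex transformation uses a
constraint many times and has no such property. More generally, counting can be
exponentially harder than deciding for circuits of additions and multiplications
\cite{Jukna}. We know of no earlier monotone circuits of size polynomial in $n$
and $d$ for the $d$-th best value, even in Example~\ref{Cliques}.

The closest constructions concern subgraphs of fixed size in random graphs.
Rossman \cite{Rossman} gives monotone circuits for cliques that exploit the
scarcity of partial solutions. Li, Razborov and Rossman \cite{LRR} store partial
solutions by hashing, in circuits with negations. Our circuits are monotone,
need no distribution on the inputs, and count exactly.

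Several ingredients are borrowed. Hashing in two levels is due to Fredman,
Koml\'os and Szemer\'edi \cite{FKS}. Writing by disjunction and reading by
conjunction is the principle of Bloom filters \cite{Bloom}. The load estimate in
Lemma~\ref{Keys} uses the potential of Jaber, Kumar and Zuckerman \cite{JKZ},
and randomness is removed by Adleman's argument \cite{Adleman}.
Theorem~\ref{Lower} adapts the clique lower bound of Razborov \cite{Razborov}
and of Alon and Boppana \cite{AB}. The new step is the exact monotone filtering
of a stored set in Lemma~\ref{Filter}, and the simulation built on it.

\section{Transforming a problem into a monotone search.}
A monotone circuit consists of binary gates $\vee$, $\wedge$ and the constants
$0$, $1$. Its size is the number of gates. We identify programs with monotone
circuits by
\[
\min\leftrightarrow\vee,\quad\max\leftrightarrow\wedge,\quad
\min W\leftrightarrow1,\quad\max W\leftrightarrow0.
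\]
For each $\theta<\max W$ the map $w\mapsto[w\leqslant\theta]$ respects this
correspondence. Hence, on the bits $[\varphi_S(x)\leqslant\theta]$, the circuit
returns $[\mu\leqslant\theta]$ for each output $\mu$ of the program.

Call a labeling \emph{admissible} at $\theta$ if its value is at most $\theta$.
Then $\lambda_r\leqslant\theta$ means that at least $r$ labelings are
admissible. So $\mu\leqslant\lambda_r$ holds if, at every $\theta<\max W$ with at
least $r$ admissible labelings, the circuit returns $1$. If it also returns $0$
at all other $\theta<\max W$, then $\mu=\lambda_r$.

We regard labelings of $\{1,\dots,m\}$ as strings in $K^m$. The string $xa$ is
$x$ followed by the label $a$, and $\epsilon$ is the empty string.

\begin{definition}
A monotone search with $\ell\geqslant1$ inputs and cost $c$ consists of monotone
circuits $\tau_{m,a}(z,L)$, $1\leqslant m\leqslant n$, $a\in K$, of size at most
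$c$. Their inputs are $z\in\{0,1\}^\ell$ and bits $L=(L_{ib}\mid i<m,\ b\in K)$.
For a string $x$ put $L(x)_{ib}=[x_i=b]$. The levels of the search on input $z$
are $X_0=\{\epsilon\}$ and
\[
X_m=\{xa\mid x\in X_{m-1},\ \tau_{m,a}(z,L(x))=1\}.
\]
\end{definition}
The next lemma restates the elimination of \cite{SFV} in this form.

\begin{lemma}\label{Search}
There are a monotone search with $\ell\leqslant n^2k^2$ inputs and cost $O(nk)$,
and a monotone circuit of size $O(n^2N+n^3k^3)$ that computes its input $z$ from
the bits $[\varphi_S(x)\leqslant\theta]$, with the following properties.
\begin{enumerate}
\item $X_n$ contains all admissible labelings.
\item If the problem has a majority polymorphism, then each $X_m$,
$m\geqslant1$, is the set of prefixes of length $m$ of the admissible labelings.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $R_S=\{x\in K^S\mid\varphi_S(x)\leqslant\theta\}$. For
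$i\leqslant j\leqslant m$ we define a relation $E^m_{ij}$ on $\{i,j\}$ and write
its entries as bits $E^m_{ij}(a,b)$. For $i=j$ only entries with $a=b$ occur. Let
$E^n_{ij}$ be the intersection of the projections of the $R_S$ with
$i,j\in S$. It is the full relation if there is no such $S$. For $m=n,\dots,2$
and $i\leqslant j<m$ put
\[
q_m(u)=E^m_{mm}(u,u)\wedge\bigwedge_{i'<m}\ \bigvee_{a\in K}E^m_{i'm}(a,u),
\]
\begin{multline}\label{Star}
E^{m-1}_{ij}(a,b)=E^m_{ij}(a,b)\wedge{}\\
\bigvee_{u\in K}\bigl(q_m(u)\wedge E^m_{im}(a,u)\wedge E^m_{jm}(b,u)\bigr).
\end{multline}
The disjunction in (\ref{Star}) is the star-to-simplex transformation with
center $m$. These formulas give a circuit of the stated size. The vector $z$
consists of the entries of all $E^m_{im}$, $i\leqslant m$, and the tests are
\[
\tau_{m,a}=E^m_{mm}(a,a)\wedge\bigwedge_{i<m}\ \bigvee_{b\in K}
\bigl(L_{ib}\wedge E^m_{im}(b,a)\bigr).
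\]

Let $Z_m\subseteq K^m$ be the set of strings that satisfy all $E^m_{ij}$.
Admissible labelings belong to $Z_n$. If $xu\in Z_m$, then $u$ witnesses the
disjunction in (\ref{Star}), so $x\in Z_{m-1}$. Thus every prefix of an
admissible labeling passes its test. This proves the first statement and one
inclusion in the second.

Now let $P$ be a majority polymorphism. The $R_S$ are closed under $P$. So are
all relations obtained from them by conjunction and existential quantification,
including the $E^m_{ij}$. A closed relation contains every tuple $x$ that agrees
with some member on each set of at most two coordinates. Indeed, for a set $I$
of at least three coordinates, take by induction three members that agree with
$x$ on $I$ except at three different coordinates, and apply $P$. The result
agrees with $x$ on $I$.

Applied to the $R_S$, this fact shows that $Z_n$ is the set of admissible
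labelings. Next let $x\in Z_{m-1}$, $m\geqslant2$, and consider the closed
relation
\[
\Sigma=\Bigl\{y\in K^{m-1}\Bigm|\exists u:\ E^m_{mm}(u,u)\wedge
\bigwedge_{i<m}E^m_{im}(y_i,u)\Bigr\}.
\]
By (\ref{Star}), $x$ agrees with a member of $\Sigma$ on any $\{i,j\}$, because
$q_m(u)$ provides labels for the other coordinates. Hence $x\in\Sigma$. Since
$E^{m-1}_{ij}\subseteq E^m_{ij}$, some $xu$ belongs to $Z_m$. It follows that
every string in any $Z_m$ extends to an admissible labeling. Finally,
$X_m\subseteq Z_m$ by induction on $m$, using $E^{m-1}_{ij}\subseteq E^m_{ij}$
and the definition of the tests.
\end{IEEEproof}

\section{Counting without branching.}
We fix an arbitrary monotone search. Its levels will be distributed over buckets
by one hash function. Further hash functions, called keys, will identify the
strings inside a bucket. No single key has to work for all buckets, and the
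circuit never learns which key works for a given bucket.

\subsection{Storing a set of strings.}
\begin{definition}
A key system consists of finite abelian groups $G$ and $Q$, a finite nonempty
set $A$ of keys disjoint from $T$, and elements $h_i(a)\in G$ and
$f_{\alpha,i}(a)\in Q$ for $i\in T$, $a\in K$, $\alpha\in A$. For $x\in K^m$ put
\[
h(x)=\sum_{i\leqslant m}h_i(x_i),\qquad
f_\alpha(x)=\sum_{i\leqslant m}f_{\alpha,i}(x_i).
\]
The system separates $X\subseteq K^m$ if for each $g\in G$ some $f_\alpha$ is
injective on $X\cap h^{-1}(g)$.
\end{definition}
For a position $i\leqslant m$ write $f_i(x)=x_i$. A \emph{key field} is a pair in
$A\times Q$. A \emph{field} is a key field or a pair in $\{1,\dots,m\}\times K$.
A \emph{table of level $m$} has one bit $B(\alpha,u;\beta,v)$ for every key field
$(\alpha,u)$ and every field $(\beta,v)$. Tables are compared and joined
entrywise. A set $X\subseteq K^m$ is stored through its binary projections:
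\begin{multline*}
\Tab(X)(\alpha,u;\beta,v)\\
=[\,\exists x\in X:\ f_\alpha(x)=u,\ f_\beta(x)=v\,].
\end{multline*}
Clearly $\Tab(X\cup X')=\Tab(X)\vee\Tab(X')$.

Appending a label $a$ to all strings only renames entries. For a table $B$ of
level $m-1$ put $u'=u-f_{\alpha,m}(a)$ and define
$\Ext_a(B)(\alpha,u;\beta,v)$ as
\[
\begin{cases}
B(\alpha,u';\beta,v-f_{\beta,m}(a))&\text{if }\beta\in A,\\
B(\alpha,u';\beta,v)&\text{if }\beta\in\{1,\dots,m-1\},\\
B(\alpha,u';\alpha,u')&\text{if }\beta=m,\ v=a,\\
0&\text{if }\beta=m,\ v\ne a.
\end{cases}
\]
This map is monotone and uses no gates, and
\begin{equation}\label{Append}
\Ext_a(\Tab(X))=\Tab(\{xa\mid x\in X\}).
\end{equation}

\subsection{Filtering a stored set.}
Let $B$ be a table of level $m-1$. For a key field $(\alpha,u)$ put
\[
L^{\alpha,u}_{ib}=B(\alpha,u;i,b),\qquad
q_\alpha(u)=\tau_{m,a}(z,L^{\alpha,u}).
\]
Define a table of the same level by
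\begin{multline}\label{FilterDef}
F_{m,a}(B)(\beta,v;\gamma,w)=\\
\bigwedge_{\alpha\in A}\ \bigvee_{u\in Q}
\bigl(q_\alpha(u)\wedge B(\alpha,u;\beta,v)\wedge B(\alpha,u;\gamma,w)\bigr).
\end{multline}
For each $\alpha$ the disjunction is a star-to-simplex transformation, as in
(\ref{Star}), whose center is now a key. If two strings share a value of this
key, their fields are mixed and false entries may appear. The conjunction over
all centers removes them.

\begin{lemma}\label{Filter}
Let $X\subseteq K^{m-1}$ and $X'=\{x\in X\mid\tau_{m,a}(z,L(x))=1\}$.
\begin{enumerate}
\item If $B\geqslant\Tab(X)$, then $F_{m,a}(B)\geqslant\Tab(X')$.
\item If $B=\Tab(X)$ and some key is injective on $X$, then
$F_{m,a}(B)=\Tab(X')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $x\in X'$ satisfy $f_\beta(x)=v$ and $f_\gamma(x)=w$. For any $\alpha$ choose
$u=f_\alpha(x)$. Both entries of $B$ in (\ref{FilterDef}) equal $1$. Moreover
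$L^{\alpha,u}\geqslant L(x)$, so $q_\alpha(u)=1$ by monotonicity. This proves the
first statement.

For the second, let $f_\alpha$ be injective on $X$ and let the entry
(\ref{FilterDef}) equal $1$. For this $\alpha$ there is a $u$ that makes all
three factors $1$. Since $B(\alpha,u;\beta,v)=1$, some $x\in X$ has
$f_\alpha(x)=u$, and this $x$ is unique. The row $B(\alpha,u;\cdot)$ therefore
marks exactly the fields of $x$. It follows that $f_\beta(x)=v$, $f_\gamma(x)=w$
and $L^{\alpha,u}=L(x)$. Now $q_\alpha(u)=1$ gives $x\in X'$, so the same entry
of $\Tab(X')$ equals $1$.
\end{IEEEproof}
One injective key thus makes the whole table exact, including the rows of keys
that are not injective. This allows a different key to take over at the next
level.

\begin{algorithm}\label{Count}{\bf Counting with a given key system.}\\
{\bf Input:} $z\in\{0,1\}^\ell$.\\
{\bf Output:} bits $y_1,\dots,y_d$.\\
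0. Let $B_{0,0}=\Tab(\{\epsilon\})$ and $B_{0,g}=\Tab(\emptyset)$ for $g\ne0$;\\
1. for $m=1,\dots,n$ and all $g\in G$ compute
\[
B_{m,g}=\bigvee_{a\in K}\Ext_a\bigl(F_{m,a}(B_{m-1,\,g-h_m(a)})\bigr);
\]
2. return $y_r=[\nu\geqslant r]$ for $r=1,\dots,d$, where
\[
\nu=\sum_{g\in G}\ \max_{\alpha\in A}\ \sum_{u\in Q}B_{n,g}(\alpha,u;\alpha,u).
\]
\end{algorithm}
The algorithm is a monotone circuit. For step~2, recall that $j$ bits can be
sorted by $O(j\log^2j)$ monotone gates \cite{Batcher}, which gives their sum in
unary notation. The maximum of unary numbers is their bitwise disjunction. One
more sorting, of $\abs G\abs Q$ bits, gives $\nu$ in unary notation.

Let $J=\abs A\abs Q$. A table has at most $J(J+nk)$ entries. One filter uses $J$
tests and $O(J)$ further gates per entry. The size of the circuit is therefore
\begin{equation}\label{Size}
O\bigl(nk\abs G\,(Jc+J^3+J^2nk)+\abs GJ\log^2(2\abs GJ)\bigr).
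\end{equation}

\begin{lemma}\label{Correct}
If the key system separates a set $Y\subseteq X_n$, then $\nu\geqslant\abs Y$. If
it separates each of $X_1,\dots,X_n$, then $\nu=\abs{X_n}$.
\end{lemma}
\begin{IEEEproof}
Put $X_{m,g}=X_m\cap h^{-1}(g)$. This set consists of the strings $xa$ with
$x\in X_{m-1,\,g-h_m(a)}$ and $\tau_{m,a}(z,L(x))=1$. By (\ref{Append}), the
first part of Lemma~\ref{Filter} and induction,
\begin{equation}\label{Invariant}
B_{m,g}\geqslant\Tab(X_{m,g}).
\end{equation}
For a key that is injective on $Y\cap h^{-1}(g)$, the inner sum in step~2 is then
at least $\abs{Y\cap h^{-1}(g)}$. Hence $\nu\geqslant\abs Y$.

The set $X_0$ is always separated. If the other levels are separated too, the
second part of Lemma~\ref{Filter} gives equality in (\ref{Invariant}) at every
step. The inner sum is then the number of values of $f_\alpha$ on $X_{n,g}$, and
its maximum over $\alpha$ is $\abs{X_{n,g}}$.
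\end{IEEEproof}

\subsection{Choosing the keys.}
\begin{lemma}\label{Keys}\leavevmode
\begin{enumerate}
\item There is an explicit key system with $\abs G=1$ and
$\abs A=\abs Q=O(k+nd^2)$ that separates every set of at most $d$ strings of
equal length.
\item There is a random key system with $\abs G<2nd$ and
$\abs A\abs Q=O(\log^3(nd))$ such that any fixed sets $Y_m\subseteq K^m$,
$1\leqslant m\leqslant n$, with $\abs{Y_m}\leqslant d$ are all separated with
probability at least $2/3$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $q$ be the least prime above $\max\{k,nd^2\}$ and embed $K$ in $Q=\F_q$.
Let $A$ be a copy of $\F_q$ and put $f_{\alpha,i}(a)=a\alpha^{i-1}$. Two
different strings of equal length collide for at most $n-1$ keys. Since
$\binom d2(n-1)<q$, some key is injective on the given set.

2) Put $b=\lceil\log(nd)\rceil$ and $U=\F_2^{nk+b}$. Choose linearly independent
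vectors $e_{i,a}\in U$ and identify a string $x$ with $\sum_ie_{i,x_i}$. This is
injective on strings of all lengths, and $Y=\bigcup_mY_m$ has at most $2^b$
elements. Start from $V_0=\{0\}$, and obtain the subspace $V_{j+1}$ by adding to
$V_j$ a uniformly random vector outside it. Let $G=U/V_{nk}$ and let $h_i(a)$ be
the class of $e_{i,a}$. Then $\abs G=2^b<2nd$.

We bound the largest number $M$ of elements of $Y$ in one class with the
potential of \cite{JKZ}. Put
\[
\psi_j(y)=2^{\abs{Y\cap(y+V_j)}},\qquad\Psi_j=\Ex_{y\in U}\,\psi_j(y).
\]
If $v\notin V_j$ is added, then $\Psi_{j+1}=\Ex_y\,\psi_j(y)\psi_j(y+v)$. The
average of this expression over all $v\in U$ is $\Psi_j^2$. For $v\in V_j$ the
expression equals $\Ex_y\,\psi_j(y)^2\geqslant\Psi_j^2$. So its average over
$v\notin V_j$ is at most $\Psi_j^2$. By Jensen's inequality,
$\Ex\ln\Psi_{j+1}\leqslant2\,\Ex\ln\Psi_j$. Since
$\Psi_0=1+\abs Y2^{-nk-b}$, we obtain
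\[
\Ex\ln\Psi_{nk}\leqslant2^{nk}\ln\Psi_0\leqslant1.
\]
Also $\Psi_{nk}\geqslant2^{M-b}$, whence $\Ex M\leqslant b+2$. Put $t=6(b+2)$. By
Markov's inequality, $M>t$ has probability at most $1/6$.

Let $Q$ be the cyclic group of order $t^2$, take $b+3$ keys, and choose all
$f_{\alpha,i}(a)$ uniformly and independently. Two different strings of equal
length collide under a given key with probability $1/t^2$. A key is therefore
injective on a set of at most $t$ such strings with probability above $1/2$.
There are at most $2^b$ nonempty sets $Y_m\cap h^{-1}(g)$. Given $h$ with
$M\leqslant t$, the probability that one of them has no injective key is at most
$2^b2^{-b-3}=1/8$. Finally, $1/6+1/8<1/3$.
\end{IEEEproof}

\subsection{Computing the $d$ best values.}
\begin{theorem}\label{Simulation}
For every monotone search with $\ell$ inputs and cost $c$ there is a monotone
circuit of size
\[
\tO\bigl(d\,\ell\,n^2k\,(c+nk)\bigr)
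\]
whose outputs satisfy, for every $z$ and $r=1,\dots,d$,
\begin{equation}\label{Guarantee}
y_r\geqslant[\,\abs{X_n}\geqslant r\,],
\end{equation}
with equality if all levels on input $z$ have at most $d$ elements. A circuit
with the same guarantee can be constructed deterministically in time polynomial
in $d$, $\ell$, $n$, $k$ and $c$.
\end{theorem}
\begin{IEEEproof}
Fix $z$. If all levels have at most $d$ elements, put $Y_m=X_m$. Otherwise let
$Y_n$ consist of $\min\{d,\abs{X_n}\}$ elements of $X_n$, and let the other $Y_m$
be empty. By Lemma~\ref{Correct}, Algorithm~\ref{Count} meets the guarantee on
$z$ whenever its key system separates all $Y_m$. The explicit system of
Lemma~\ref{Keys} always does. Together with (\ref{Size}) this proves the last
statement.

With the random system, Algorithm~\ref{Count} has size $\tO(dn^2k(c+nk))$ and
meets the guarantee on $z$ with probability at least $2/3$. Take an odd number
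$j$ of independent copies and form each output by a majority vote, using a
sorting circuit. The result meets the guarantee if more than half of the copies
do. By Hoeffding's inequality it fails on $z$ with probability at most
\begin{equation}\label{Vote}
e^{-j/18}.
\end{equation}
For $j=36\ell+1$, the probability of failing on at least one of the $2^\ell$
inputs is below $2^{-\ell}$. Any other outcome is the required circuit.
\end{IEEEproof}

\begin{theorem}\label{Main}
For all $T$, $K$, $\mathbb S$ and $d$ there is a $(\min,\max)$-program of length
$O(n^2N)+\tO(dn^5k^4)$ with outputs $\mu_1,\dots,\mu_d$ such that, for every
$r\leqslant d$,
\begin{enumerate}
\item $\mu_r\leqslant\lambda_r$ for every problem on $\mathbb S$;
\item $\mu_r=\lambda_r$ if the problem has a majority polymorphism.
\end{enumerate}
A possibly longer program with these properties can be constructed
deterministically in time polynomial in $d$, $n$, $k$ and $N$.
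\end{theorem}
\begin{IEEEproof}
Compose the circuit of Lemma~\ref{Search} with that of
Theorem~\ref{Simulation}, where $\ell\leqslant n^2k^2$ and $c=O(nk)$. Fix
$\theta<\max W$. If at least $r$ labelings are admissible, then
$\abs{X_n}\geqslant r$ and $y_r=1$. This proves the first statement.

Suppose that the problem has a majority polymorphism and that fewer than $r$
labelings are admissible. Each $X_m$, $m\geqslant1$, consists of their prefixes,
so $\abs{X_m}<r\leqslant d$. Equality holds in (\ref{Guarantee}), and $y_r=0$.
This proves the second statement.
\end{IEEEproof}

A factor $n^2k^2$ in (\ref{Length}) pays for correctness on all problems at once.
For one problem, $z$ increases with $\theta$ and takes at most $\ell+1$ values.
By (\ref{Vote}), $O(\log(nk))$ copies then suffice. So there is a random program
of length $O(n^2N+n^3k^3)+\tO(dn^3k^2)$ that has both properties on any fixed
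problem with probability at least $0.99$. For comparison, the branching
algorithm of \cite{SFV} spends $O(n^3k^3)+\tO(dn^3k)$ operations on a problem
with binary tables.

Theorem~\ref{Simulation} does not refer to polymorphisms, and it applies to other
constraints as well. Let $\Gamma$ be a fixed finite set of relations on $K$. A
\emph{weighted $\Gamma$-problem} gives a weight $w_C\in W$ to each of the
$n^{O(1)}$ constraints $C$ that can be formed from $\Gamma$ on $T$. The value of
a labeling is the largest weight of a constraint that it violates, or $\min W$ if
there is none. The inputs of a program are now the weights.

\begin{corollary}\label{Languages}
Let $\Gamma$ contain all one-element unary relations. If $\lambda_1$ of weighted
$\Gamma$-problems on $n$ objects has a program of length $c$, then
$\lambda_1,\dots,\lambda_d$ have a program of length $d\,(c+1)\,n^{O(1)}$.
\end{corollary}
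\begin{IEEEproof}
Put $z_C=[w_C\leqslant\theta]$. A labeling is admissible if it satisfies all $C$
with $z_C=0$, and the program for $\lambda_1$ is a monotone circuit that decides
whether one exists. Let $z_{ib}$ be the bit of the constraint $x_i=b$. Obtain
$\tau_{m,a}$ from this circuit by replacing $z_{ma}$ by $0$ and, for $i<m$,
replacing $z_{ib}$ by $z_{ib}\wedge\bigvee_{b'\ne b}L_{ib'}$. On $L(x)$ this
imposes the prefix $xa$ and changes nothing else. The levels therefore consist of
the prefixes of admissible labelings, and the proof of Theorem~\ref{Main}
applies.
\end{IEEEproof}
If such a $\Gamma$ has bounded width, one can take $c=n^{O(1)}$ \cite{FV}. This
covers, for instance, Horn clauses of bounded length.

\section{Lower bounds.}
We use the sunflower lemma \cite{ER}: among more than $s!(\rho-1)^s$ sets of size
at most $s$ there are $\rho$ sets whose pairwise intersections all equal one set,
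the core.

\begin{theorem}\label{Lower}
Let $K=\{0,1\}$ and let $\mathbb S$ consist of all pairs. Let $s\geqslant2$ be an
integer and $n^s<d\leqslant\min\{n^{s+1},2^n\}$. Every $(\min,\max)$-program for
$\lambda_d$ has length at least
\[
d\,/\,(2^s\log n)^{Cs},
\]
where $C$ is an absolute constant. This is $d/(\log n)^{O(1)}$ for fixed $s$, and
$d^{1-o(1)}$ for $s=o(\log n)$.
\end{theorem}
\begin{IEEEproof}
By Example~\ref{Cliques}, a program of length $\sigma$ gives a monotone circuit
of size $\sigma$ that decides whether a graph on $T$ has at least $d$ cliques.
Put $\kappa=\lceil\log d\rceil\leqslant n$. We use two random inputs. The first
is a clique on a uniformly chosen set $Z$ of $\kappa$ vertices. It has at least
$2^\kappa\geqslant d$ cliques and is accepted. The second joins the differently
colored vertices of a uniformly chosen coloring $\chi:T\to\{1,\dots,s\}$. It has
at most $(1+n/s)^s\leqslant n^s<d$ cliques and is rejected.

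Say that a family of sets accepts $Z$ if one of its members lies in $Z$, and
accepts $\chi$ if $\chi$ is injective on one of its members. Put
\[
\rho=\lceil e^s(s+1)(1+\ln n)\rceil,\qquad M=s!\,\rho^s.
\]
We assign to every node of the circuit a family of at most $M$ sets of size at
most $s$. The edge $\{i,j\}$ gets $\{\{i,j\}\}$, and the constants $0$ and $1$
get $\emptyset$ and $\{\emptyset\}$. At a gate $\vee$ take the union of the two
families. At a gate $\wedge$ take all unions of a member of the first with a
member of the second, and drop those with more than $s$ elements. In both cases
at most $M^2$ sets result. While more than $M$ remain, replace $\rho$ sets that
form a sunflower by their core. There are at most $M^2$ replacements.

A gate errs on $Z$ if its family rejects $Z$, although its operation applied to
the verdicts of the two incoming families gives $1$. Replacements preserve
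acceptance, so this requires a dropped set to lie in $Z$. The probability is at
most $M^2(\kappa/n)^{s+1}$.

A gate errs on $\chi$ if its family accepts $\chi$, although its operation
applied to the incoming verdicts gives $0$. This requires a replacement in which
$\chi$ is injective on the core and on none of the $\rho$ sets. Given an
injective coloring of the core, $\chi$ is injective on these sets independently,
on each with probability at least $s!/s^s\geqslant e^{-s}$. The probability of an
error is therefore at most
$M^2\exp(-\rho e^{-s})\leqslant M^2(en)^{-s-1}$.

If no gate errs on $Z$, the output family accepts $Z$. If no gate errs on $\chi$,
it rejects $\chi$. An empty output family rejects every $Z$, and then
$\sigma M^2(\kappa/n)^{s+1}\geqslant1$. A nonempty one accepts $\chi$ with
probability at least $e^{-s}$, and then
$\sigma M^2(en)^{-s-1}\geqslant e^{-s}$. In both cases
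\[
\sigma\geqslant\frac{n^{s+1}}{\kappa^{s+1}M^2}\geqslant
\frac{d}{\kappa^{s+1}(s\rho)^{2s}}.
\]
Both $\kappa$ and $s\rho$ are at most a fixed power of $2^s\log n$, which proves
the bound. The logarithm of the denominator is $O(s^2+s\log\log n)$, whereas
$\log d>s\log n$. This gives the last statement.
\end{IEEEproof}
Taking $d=n^{s+1}$ with a large fixed $s$ excludes every bound of the form
$d^{1-\varepsilon}n^{O(1)}$.

The algorithm of \cite{SFV} never gives a wrong answer, because it may discard a
problem that has no majority polymorphism. Our programs may underestimate the
values of such a problem. The direction of this error is forced.

\begin{theorem}\label{Side}
Let $\mathbb S$ consist of all pairs. There are no $(\min,\max)$-programs of
length polynomial in $n$ and $k$ whose output $\mu$ satisfies
$\mu\geqslant\lambda_1$ for all problems and $\mu=\lambda_1$ for all problems
with a majority polymorphism.
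\end{theorem}
\begin{IEEEproof}
Take any problem and a best labeling $x$. Raise each entry $\varphi_S(x_S)$ to
$\lambda_1$ and all other entries to $\max W$. The best value is unchanged, and
every majority operator is a polymorphism of the new problem. The output on it is
$\lambda_1$. Since programs are monotone, the output on the original problem is
at most $\lambda_1$. Hence $\mu=\lambda_1$ for all problems.

Now let $K$ be the vertex set of a graph without loops. Let every table equal
$\min W$ on the edges and $\max W$ elsewhere. The program becomes a monotone
circuit that detects cliques of size $n$ in graphs with $k$ vertices. No such
circuits of size polynomial in $n$ and $k$ exist \cite{Razborov}.
\end{IEEEproof}

\section{Conclusion.}
Under a majority polymorphism, the $d$ best values of a fuzzy constraint
satisfaction problem can be computed by a fixed sequence of minima and maxima.
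Its length is $d$ times a polynomial in the size of the problem, and no smaller
power of $d$ suffices. The same upper bound holds for the weighted problems of
every finite language of bounded width that contains the one-element relations.
In these cases, as for the best value alone, no branching is needed.

We have not determined the best exponents of $n$ and $k$. The programs that are
linear in $d$ come from a randomized construction, and our deterministic
construction has a larger exponent of $d$. We also leave open whether there is an
analogous simulation for additive objective functions, with programs built from
minima, maxima and sums.

\end{document}
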